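# A Short Convergence Proof for the Generalized Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized conditional gradient method minimizes a sum $F+\Phi$ over a Hilbert space. Let $F$ be continuously differentiable and bounded on bounded sets, let $\Phi$ be proper, convex and superlinear with compact sublevel sets, and let $F+\Phi$ be coercive. Bredies, Lorenz and Maass showed that, with exact line search, the iterates have cluster points and all of them are stationary.

We prove this theorem, with no additional hypothesis, by taking one limit in the line-search inequality and differentiating the result at step size zero. The argument needs no gap functional, no mean value theorem and no uniform continuity.

## 1 Introduction

The conditional gradient method of Frank and Wolfe [6] extends to sums of a smooth functional $F$ and a convex functional $\Phi$ by linearizing $F$ only. This extension was studied by Mine and Fukushima [8] in finite dimensions and by Bredies, Lorenz and Maass [3] in Hilbert space; see also [9]. The main theorem of [3] states that, under compactness and growth conditions, the cluster points of the iterates are stationary. It requires neither convexity of $F$, nor a Lipschitz derivative, nor continuity of $\Phi$.

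This article gives a short proof of that theorem. The idea is to eliminate the discontinuous terms $\Phi(u_n)$ and $\Phi(v_n)$ from the line-search inequality, where $u_n$ is the iterate and $v_n$ solves the linearized problem. Everything that remains converges along a subsequence. The limit is an inequality for a differentiable function of the step size, and its derivative at zero yields stationarity.

Section 2 fixes the setting and compares the argument with earlier proofs. Section 3 contains the proof, which relies on no result from the works cited. Section 4 derives the application to linear inverse problems with sparsity penalties.

## 2 The Iterative Method

### 2.1 Setting and Algorithm

Let $H$ be a real Hilbert space and consider

$$\min_{u\in H}\ J(u),\qquad J=F+\Phi. \tag{1}$$

The following two conditions are exactly the hypotheses of [3, Theorem 1].

**Condition 1.** *The functional $\Phi:H\to\,]-\infty,\infty]$ is proper, convex and lower semi-continuous, $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, and each set $E_t=\{u:\Phi(u)\le t\}$, $t\in\mathbf R$, is compact.*

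**Condition 2.** *The functional $F:H\to\mathbf R$ is continuously Fréchet differentiable and bounded on bounded sets, and $J(u)\to\infty$ as $\|u\|\to\infty$.*

A point $u$ is *stationary* if

$$\Phi(u)\le\Phi(w)+\langle F'(u),\,w-u\rangle\quad\text{for all }w\in H. \tag{2}$$

Starting from $u_0$ with $\Phi(u_0)<\infty$, the generalized conditional gradient method repeats two steps:

1. Choose a minimizer $v_n$ of $\langle F'(u_n),\cdot\rangle+\Phi$ over $H$.
2. Choose a minimizer $u_{n+1}$ of $J$ over the segment from $u_n$ to $v_n$.

### 2.2 Earlier Convergence Proofs

The proof in [3] is built on the gap functional

$$\Psi(u)=\sup_{w\in H}\ \langle F'(u),\,u-w\rangle+\Phi(u)-\Phi(w).$$

Following Dunn [5], it first shows that $\Psi$ is lower semi-continuous. It then bounds $\Psi(u_n)$ by the decrease of $J$ plus a remainder from the mean value theorem. Uniform continuity of $F'$ on a compact set makes this remainder small independently of $n$, which gives $\Psi(u_n)\to0$.

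Yu, Zhang and Schuurmans [12, Theorem 5] carry this scheme over to Banach spaces and a weaker step size rule, assuming $F'$ uniformly continuous on bounded sets. Yagishita [11, Theorem 3.1] treats an Armijo-type rule in finite dimensions. His short proof works locally at the cluster point, and uses the semi-continuity of $\Psi$, the mean value theorem and a case distinction on the step sizes. Other treatments assume a Lipschitz derivative [2, Chapter 13] or a differentiable convex term [10].

These proofs estimate the decrease of $J$ at the iterates and then pass to the limit. We pass to the limit first, so that only the derivative of one scalar function at one point is needed and no remainder has to be controlled.

Taking limits of both iterates and directions is the classical idea behind Zangwill's closed algorithmic maps [14]. The usual closedness argument for the line search needs a continuous objective, however, and $\Phi$ may be discontinuous even on $E_t$. For example, $\Phi(u)=\|u\|^2+\sum_k k|\langle u,\varphi_k\rangle|$, with an orthonormal basis $\{\varphi_k\}$, satisfies Condition 1, but $\Phi(\varphi_k/k)\to1\ne\Phi(0)$.

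We get around this by two substitutions, both of which have precedents. The first treats the value $\Phi(u_n)$ as a separate variable, as in epigraph reformulations [13]. The second bounds $\Phi(v_n)$ by testing the subproblem with a fixed point, as is customary for proximal methods [1]. The boundedness of $\{v_n\}$ is also obtained in the standard way; see [7, Proposition 3.1]. What this article contributes is their combination into the limit inequality (5) below.

## 3 Convergence Analysis

### 3.1 Basic Properties of the Iteration

Step 1 of the method says that

$$\Phi(v_n)\le\Phi(w)+\langle F'(u_n),\,w-v_n\rangle\quad\text{for all }w\in H. \tag{3}$$

Step 2 and the convexity of $\Phi$ give

$$J(u_{n+1})\le F\big(u_n+s(v_n-u_n)\big)+(1-s)\Phi(u_n)+s\Phi(v_n)\quad\text{for all }s\in[0,1]. \tag{4}$$

Inequality (4) is the step size rule of [12]. We use nothing about the method beyond (3) and (4). Taking $w=u_0$ and $s=0$ shows that all $\Phi(v_n)$ and $\Phi(u_n)$ are finite.

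**Lemma 1.** *Under Condition 1, each set $\{v:\Phi(v)\le a+b\|v\|\}$ with $a\in\mathbf R$ and $b\ge0$ is contained in a compact set.*

*Proof.* Since $\Phi$ grows superlinearly, the set lies in a ball $\{\|v\|\le R\}$. It therefore lies in $E_{a+bR}$. $\square$

In particular, Steps 1 and 2 can always be carried out: each amounts to minimizing a lower semi-continuous function over a non-empty compact set.

### 3.2 Convergence for Non-Convex $F$

**Theorem 1.** *Assume Conditions 1 and 2 and $\Phi(u_0)<\infty$. Let $\{u_n\}$, $\{v_n\}$ be generated by the generalized conditional gradient method or, more generally, satisfy (3) and (4). Then $\{u_n\}$ has a convergent subsequence, and the limit $u$ of every convergent subsequence is stationary. Moreover, $J(u_n)\to J(u)$.*

*Proof.* By (4) with $s=0$, the values $J(u_n)$ decrease to a limit $\ell\ge-\infty$. By Condition 2, $\{u_n\}$ is bounded, and hence so is $\{F(u_n)\}$. Thus $\Phi(u_n)\le J(u_0)-F(u_n)$ is bounded above. The iterates therefore lie in a compact set $E_t$ and have a convergent subsequence.

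Let $u_n\to u$ along any subsequence, to which $n$ is now restricted. Lower semi-continuity gives $J(u)\le\ell$, so $\ell$ is finite. As $\{F'(u_n)\}$ is bounded, (3) with $w=u_0$ has the form $\Phi(v_n)\le a+b\|v_n\|$. By Lemma 1 we may assume that also $v_n\to v$.

Fix $w$ with $\Phi(w)<\infty$. In (4), replace $\Phi(u_n)$ by $J(u_n)-F(u_n)$ and bound $\Phi(v_n)$ by (3). Since $F$ and $F'$ are continuous, letting $n\to\infty$ gives, for every $s\in[0,1]$,

$$\ell\le F\big(u+s(v-u)\big)+(1-s)\big(\ell-F(u)\big)+s\big(\Phi(w)+\langle F'(u),\,w-v\rangle\big). \tag{5}$$

Equality holds at $s=0$, so the derivative of the right-hand side at $s=0$ is non-negative:

$$0\le\langle F'(u),\,v-u\rangle-\ell+F(u)+\Phi(w)+\langle F'(u),\,w-v\rangle .$$

The point $v$ cancels, and we obtain

$$F(u)+\Phi(u)\ \le\ \ell\ \le\ F(u)+\Phi(w)+\langle F'(u),\,w-u\rangle .$$

This is (2), and the choice $w=u$ shows that $\ell=J(u)$. $\square$

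The proof of the main theorem is complete. We next recover [3, Corollary 1].

**Corollary 1.** *If, in the situation of Theorem 1, there is only one stationary point $u^*$, then $u_n\to u^*$ and $u^*$ is the unique solution of (1).*

*Proof.* The iterates lie in a compact set and $u^*$ is their only cluster point, so $u_n\to u^*$. Starting the method at any $w$ with $\Phi(w)<\infty$ gives $J(w)\ge J(u^*)$ by Theorem 1, so $u^*$ solves (1). If $w$ is any solution, the constant sequence $u_n=w$, with $v_n$ from Step 1, satisfies (3) and (4). Hence $w$ is stationary and $w=u^*$. $\square$

*Remark 1.* The convergence $\Psi(u_n)\to0$, which is the central step in [3], is here a consequence of Theorem 1. Every subsequence has a further one with $u_n\to u$ and $v_n\to v$. Along it, $\Phi(u_n)=J(u_n)-F(u_n)\to\Phi(u)$ and $\liminf\Phi(v_n)\ge\Phi(v)$. By (3),

$$0\le\Psi(u_n)=\langle F'(u_n),\,u_n-v_n\rangle+\Phi(u_n)-\Phi(v_n).$$

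The upper limit is thus at most $\langle F'(u),u-v\rangle+\Phi(u)-\Phi(v)$, which is non-positive by (2).

*Remark 2.* Compactness of the $E_t$ may be dropped if $F$ is weakly sequentially continuous and $F'$ maps weakly convergent sequences to norm convergent ones. The $E_t$ are closed, convex and bounded, hence weakly sequentially compact, and $\Phi$ is weakly lower semi-continuous. The proof of Theorem 1 then applies word for word to weakly convergent subsequences. This is the variant indicated in [3, Remark 3].

## 4 Connection to Iterative Shrinkage

### 4.1 The Shrinkage Step

Let $\{\varphi_k\}_{k\ge1}$ be an orthonormal basis of $H$, let $K:H\to H$ be linear and bounded, and let $f\in H$. For $1\le p\le2$ and weights $\alpha_k\ge0$, consider

$$J(u)=\tfrac12\|Ku-f\|^2+P(u),\qquad P(u)=\sum_k\alpha_k|\langle u,\varphi_k\rangle|^p. \tag{6}$$

As in [3], fix $\lambda>0$ and split $J$ into

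$$F(u)=\tfrac12\|Ku-f\|^2-\tfrac\lambda2\|u\|^2,\qquad\Phi(u)=\tfrac\lambda2\|u\|^2+P(u). \tag{7}$$

Completing the square in Step 1 gives

$$v_n=\operatorname*{argmin}_{v\in H}\ \tfrac\lambda2\big\|v-u_n+\lambda^{-1}K^*(Ku_n-f)\big\|^2+P(v).$$

For $\lambda=1$, the update $u_{n+1}=v_n$ is the iterative shrinkage method of Daubechies, Defrise and De Mol [4]. This identification is [3, Theorem 2].

If $\lambda\ge\|K\|^2$, this unit step satisfies (4); compare [13]. Indeed, $F$ is then concave, so (3) with $w=u_n$ gives

$$J(v_n)\le F(u_n)+\langle F'(u_n),\,v_n-u_n\rangle+\Phi(v_n)\le J(u_n).$$

By concavity again, the right-hand side of (4) is at least $(1-s)J(u_n)+sJ(v_n)\ge J(v_n)$.

### 4.2 Application to Linear Inverse Problems

Assume $\alpha_k\to\infty$, and let $N$ be the finite-dimensional span of the $\varphi_k$ with $\alpha_k=0$.

**Theorem 2.** *Let $\alpha_k\to\infty$ and $P(u_0)<\infty$. Assume that $K$ is injective if $p=1$, and injective on $N$ if $1<p\le2$. Then, for every $\lambda>0$, the generalized conditional gradient method for (7) converges in norm to the unique minimizer of (6). If $\lambda\ge\|K\|^2$, so does the shrinkage iteration $u_{n+1}=v_n$.*

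*Proof.* The functional $\Phi$ is proper, convex, lower semi-continuous and at least $\frac\lambda2\|\cdot\|^2$. Thus $E_t$ is closed and bounded. Since $p\le2$, every $u\in E_t$ satisfies, for large $m$,

$$\Big(\sum_{k>m}|\langle u,\varphi_k\rangle|^2\Big)^{p/2}\le\sum_{k>m}|\langle u,\varphi_k\rangle|^p\le\frac{t}{\inf_{k>m}\alpha_k}.$$

The tails tend to zero uniformly, so $E_t$ is compact and Condition 1 holds.

For Condition 2 only coercivity needs checking. Suppose $J(u)\le t$, and write $u=y+z$ with $y\in N$ and $z\perp N$. The positive weights have a lower bound $c>0$, so $\|z\|^p\le t/c$. Then $Ky=Ku-Kz$ is bounded in terms of $t$. So is $y$, because $K$ is injective on the finite-dimensional space $N$.

Next, $J$ is strictly convex on its domain. Along a direction $h\ne0$, either $Kh\ne0$ and the quadratic term is strictly convex, or $p>1$ and $h\notin N$, so that one summand of $P$ is strictly convex.

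Finally, let $u$ be stationary, $J(w)<\infty$ and $0<s\le1$. Use the convexity of $J$, then (2) at the point $u+s(w-u)$ and the expansion of the quadratic functional $F$, to get

$$s\big(J(w)-J(u)\big)\ge J\big(u+s(w-u)\big)-J(u)\ge-\tfrac\lambda2s^2\|w-u\|^2.$$

Dividing by $s$ and letting $s\to0$ shows that $u$ minimizes $J$. By strict convexity and Theorem 1 there is exactly one stationary point, and Corollary 1 applies to both iterations. $\square$

*Remark 3.* The first assertion is [3, Theorem 3], where the condition on $N$ is not stated. It is void for positive weights. In general it is necessary for uniqueness, since $J$ is constant along $N\cap\ker K$. For the shrinkage iteration with $\lambda=1$ and $\|K\|<1$, convergence is proved in [4] for all weights bounded away from zero, a case that Theorem 2 does not cover.

## 5 Summary

Under Conditions 1 and 2, the convergence theorem of Bredies, Lorenz and Maass follows from the two inequalities (3) and (4) that describe one iteration. Inserting the first into the second and passing to the limit gives (5), and differentiating (5) at zero gives stationarity. Convergence of the objective values and of the gap, as well as the application to sparse linear inverse problems, follow from this argument.
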